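\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Near-Optimality for\\ Entrywise Sampling of Data Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of choosing the probabilities with which to sample the entries of a matrix, so that the resulting sparse sketch is close to it in spectral norm. Achlioptas, Karnin and Liberty proved that, for data matrices, an explicit distribution minimizes the matrix Bernstein error bound up to a factor of $3$. Their proof passes through five surrogate objectives and six lemmas. We give a one-page proof that uses no surrogate objective and solves no optimization problem. The Bernstein bound is itself a norm on random matrices, and the theorem follows from the triangle inequality and three direct estimates of this norm. The proof gives the factor $2.7$ and does not use one of the three original hypotheses. Its constant is also asymptotically sharp.
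\end{abstract}

\section{Introduction}

A large $m\times n$ matrix $A$ can be replaced by a sparse sketch $B$ by drawing $s$ of its entries independently, dividing each by its probability, and averaging the resulting single-entry matrices. How close $B$ is to $A$ depends on the distribution from which the entries are drawn.

Achlioptas, Karnin and Liberty~\cite{AKL13} proposed to pick a row with a probability computed from the L1 norms of the rows, and then an entry of that row in proportion to its magnitude. Their main theorem concerns \emph{data matrices}, in which every row is at least as heavy as every column. It says that no other distribution, however hard to compute, has a matrix Bernstein error bound that is smaller by more than a factor of $3$.

We give a short, self-contained proof of this theorem. The algorithm of~\cite{AKL13} computes a normalizing constant $\zeta$, and we compare everything directly with it. In the norm defined by the Bernstein bound, one sample from their distribution has size at most $1.62\,\zeta$, one sample from any distribution has size at least $0.8\,\zeta$, and the common mean $A$ has size at most $\zeta/7$. The triangle inequality then finishes the proof.

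\section{Measure of Error and Related Work}\label{sec:past}

The error of a sketch is the spectral norm $\|A-B\|_2$. Entrywise sampling under this measure began with Achlioptas and McSherry~\cite{AM07}, whose probabilities are based on the squares of the entries. Arora, Hazan and Kale~\cite{AHK06} kept the large entries and rounded the small ones at random. Drineas and Zouzias~\cite{DZ11} discarded the small entries and obtained a compact analysis from the matrix Bernstein inequality.

The work closest to ours is~\cite{AKL13}, which made the Bernstein bound $\eps_1$ the objective to be minimized. Its proof introduces further objectives $\eps_2,\dots,\eps_6$. It establishes separate relative perturbation bounds for the variance and the range, minimizes $\eps_5$ exactly (within rows and then across rows), shows that the minimizer also minimizes $\eps_4=\max\{\eps_5,\eps_6\}$, and multiplies the losses on the way back to $\eps_1$. That route has the merit of deriving the distribution, whereas we only verify it.

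Short analyses have since been given for other distributions. Kundu and Drineas~\cite{KD14} mix L1 and L2 sampling (see also~\cite[Section~6.3]{Tro15}), and Kundu, Drineas and Magdon-Ismail~\cite{KDM15} optimize the mixing weight. Braverman, Krauthgamer, Krishnan and Sapir~\cite{BKKS21} extend the sparsity bound of~\cite{AKL13} to all matrices by combining three L1-based distributions. These results do not compare the distribution of~\cite{AKL13} with every competitor on the same matrix. For that comparison the original proof is the only one we know of.

Several of our ingredients come from~\cite{AKL13}: the balance equation~\eqref{eq:balance}, the single-entry formulas~\eqref{eq:single}, the use of Cauchy--Schwarz within a row, the control of columns by rows, and the insight that centering matters little. What we add is to treat $\eps_1$ itself as a norm and to measure everything against $\zeta$. One triangle inequality then replaces the perturbation bounds, and one undersampled row replaces the optimization. The devices themselves are standard. Our norm is a Minkowski functional, in the style of the Luxemburg norm, and centering by the triangle inequality is routine for Orlicz norms~\cite[Chapter~2]{Ver18}. Van de Geer and Lederer~\cite{GL13} used a different norm to express the scalar Bernstein inequality.

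\section{Our Approach}\label{sec:approach}

Fix a non-zero matrix $A\in\R^{m\times n}$, a budget $s\ge1$ and a failure probability $\delta\in(0,1)$. Set
\[
L=\log\frac{m+n}{\delta},\qquad \alpha=\sqrt{\frac Ls},\qquad \beta=\frac{L}{3s}.
\]
A \emph{sampling distribution} is a probability distribution $q$ on the positions $(i,j)$ with $q_{ij}>0$ whenever $A_{ij}\ne0$. Let $B_q$ be the random matrix that equals $(A_{ij}/q_{ij})\,e_ie_j^T$ with probability $q_{ij}$, so that $\E B_q=A$. The sketch $B$ is the average of $s$ independent copies of $B_q$.

For a random $m\times n$ matrix $X$ on a finite probability space, write
\[
\sigma(X)^2=\max\bigl\{\|\E XX^T\|_2,\ \|\E X^TX\|_2\bigr\},\qquad R(X)=\max\|X\|_2,
\]
where the last maximum is over outcomes of positive probability. These are the parameters of the following inequality, which we need only for Corollary~\ref{cor:samples}.

\begin{theorem}[Matrix Bernstein inequality, {\cite[Theorem~1.6]{Tro12}}]\label{thm:MB}
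If $\E X=0$ and $\bar X$ is the average of $s$ independent copies of $X$, then for all $\eps>0$,
\[
\Pr\bigl[\|\bar X\|_2\ge\eps\bigr]\le(m+n)\exp\left(-\frac{s\eps^2/2}{\sigma(X)^2+R(X)\eps/3}\right).
\]
\end{theorem}

With $X=B_q-A$, the objective of~\cite{AKL13} is\footnote{The exponent in~\cite{AKL13} omits the factor $1/2$ of Theorem~\ref{thm:MB}, and we keep their definition. Our proof of Theorem~\ref{thm:main} works for arbitrary $\alpha,\beta>0$. It therefore also applies if the factor is restored by doubling $L$ in both the objective and the algorithm.}
\begin{equation}\label{eq:eps1}
\eps_1(q)=\inf\left\{\eps>0:\ (m+n)\exp\left(-\frac{s\eps^2}{\sigma(X)^2+R(X)\eps/3}\right)\le\delta\right\}.
\end{equation}
Taking logarithms turns the condition into $\alpha^2\sigma(X)^2/\eps^2+\beta R(X)/\eps\le1$. This makes sense for every random matrix $X$, centered or not. We therefore define
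\begin{equation}\label{eq:N}
F(X)=\alpha^2\sigma(X)^2+\beta R(X),\qquad N(X)=\inf\{t>0:\ F(X/t)\le1\},
\end{equation}
and obtain the exact identity
\[
\eps_1(q)=N(B_q-A).
\]
We will see that $N$ is a norm. This lets us study the single-entry matrix $B_q$ and the constant matrix $A$ separately.

\section{Data Matrices and Statement of Results}\label{sec:results}

Let $r_i=\sum_j|A_{ij}|$ and $c_j=\sum_i|A_{ij}|$ be the L1 norms of the rows and columns. Write $r=(r_1,\dots,r_m)$ and $\|A\|_1=\sum_ir_i$.

\begin{definition}[{\cite[Definition~4.1]{AKL13}}]\label{def:DM}
We call $A$ a \emph{data matrix} when
\begin{enumerate}
\item $\min_ir_i\ge\max_jc_j$, \label{c:skew}
\item $\|A\|_1^2\ge50\,m\,\|A\|_2^2$, and \label{c:spread}
\item $m\ge50$. \label{c:size}
\end{enumerate}
\end{definition}

Condition~\ref{c:skew} makes every $r_i$ positive. Condition~\ref{c:spread} is used only to bound the ratio
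\[
\eta=\|A\|_2/\|r\|_2 .
\]
Since $\|r\|_2^2\ge\|A\|_1^2/m$, it gives $\eta\le1/\sqrt{50}<1/7$. Condition~\ref{c:size} is not used.

\begin{algorithm}[h!]
\caption{The sampling scheme of Achlioptas, Karnin and Liberty}\label{alg:sketch}
\begin{algorithmic}[1]
\State For $z>0$ let $\rho_i(z)=\Bigl(\frac{\alpha r_i}{2z}+\sqrt{\bigl(\frac{\alpha r_i}{2z}\bigr)^2+\frac{\beta r_i}{z}}\,\Bigr)^2$.
\State Let $\zeta>0$ solve $\sum_i\rho_i(\zeta)=1$, and put $\rho_i=\rho_i(\zeta)$.
\State Put $p_{ij}=\rho_i|A_{ij}|/r_i$.
\State Return the average $B$ of $s$ independent copies of $B_p$.
\end{algorithmic}
\end{algorithm}

Each $\rho_i(z)$ decreases continuously and strictly from $\infty$ to $0$, so $\zeta$ exists and is unique. (In~\cite{AKL13} the first step may use any positive multiple of $r$, which rescales $\zeta$ and leaves $p$ unchanged.) By the quadratic formula, $\sqrt{\rho_i}$ is the positive root of $\zeta x^2=\alpha r_ix+\beta r_i$. In other words,
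\begin{equation}\label{eq:balance}
\frac{\alpha r_i}{\sqrt{\rho_i}}+\frac{\beta r_i}{\rho_i}=\zeta\qquad\text{for every row } i.
\end{equation}
This is all that we need to know about the distribution $\rho$.

Let $\varphi=(1+\sqrt5)/2$. The first assertion below is the main theorem of~\cite{AKL13} (Theorem~4.3 there).

\begin{theorem}\label{thm:main}
Let $A$ be a data matrix and let $p$ be the distribution of Algorithm~\ref{alg:sketch}. Then $\eps_1(p)\le3\,\eps_1(q)$ for every sampling distribution $q$, and in particular for the minimizer of $\eps_1$. More precisely, if $A$ is any matrix satisfying Condition~\ref{c:skew} and $\eta<4/5$, then
\begin{equation}\label{eq:ratio}
\eps_1(p)\le\frac{\varphi+\eta}{4/5-\eta}\;\eps_1(q).
\end{equation}
\end{theorem}

As $\eta\to0$ the factor in~\eqref{eq:ratio} tends to $5\varphi/4=2.0225\ldots$, and Section~\ref{sec:tight} shows that this limit cannot be lowered. The proof also gives the sample bound derived at the end of~\cite[Section~5]{AKL13}.\footnote{We state the bound in the form reached by that derivation. In the statement of Theorem~4.4 of~\cite{AKL13} the logarithm in the second term is printed under a square root. We do not claim that form.}

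\begin{corollary}\label{cor:samples}
Let $A$ be a data matrix and $\eps>0$. The output of Algorithm~\ref{alg:sketch} satisfies $\|A-B\|_2\le\eps\|A\|_2$ with probability at least $1-\delta$ whenever
\[
s\ge\left(\frac{64\,\|r\|_2^2}{\eps^2\|A\|_2^2}+\frac{3\,\|A\|_1}{\eps\|A\|_2}\right)\log\frac{m+n}{\delta}.
\]
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We begin with the triangle inequality.

\begin{lemma}\label{lem:norm}
Random matrices $X,Y$ on the same finite probability space satisfy $N(X\pm Y)\le N(X)+N(Y)$.
\end{lemma}

\begin{proof}
The function $F$ is even and convex. Indeed, $R$ is a maximum of seminorms, and $\sigma(X)^2$ is the maximum of the convex functions $\E\|X^Tu\|_2^2$ and $\E\|Xv\|_2^2$ over unit vectors $u,v$. Suppose that $F(X/a)\le1$ and $F(Y/b)\le1$, where $a,b>0$. Then $F\le1$ also at $(X\pm Y)/(a+b)$, which is a convex combination of $X/a$ and $\pm Y/b$. Take the infimum over $a$ and $b$.
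\end{proof}

Since $B_q$ has at most one non-zero entry, $B_qB_q^T$ and $B_q^TB_q$ are diagonal. Omitting throughout the terms with $A_{ij}=0$, we get
\begin{equation}\label{eq:single}
\sigma(B_q)^2=\max\left\{\max_i\sum_j\frac{A_{ij}^2}{q_{ij}},\ \max_j\sum_i\frac{A_{ij}^2}{q_{ij}}\right\},\qquad
R(B_q)=\max_{i,j}\frac{|A_{ij}|}{q_{ij}}.
\end{equation}
Each of our three estimates now comes from one use of~\eqref{eq:balance}.

\begin{lemma}\label{lem:three}
Under Condition~\ref{c:skew}, for every sampling distribution $q$,
\[
\text{\rm(a)}\ \ N(A)\le\eta\,\zeta,\qquad
\text{\rm(b)}\ \ N(B_p)\le\varphi\,\zeta,\qquad
\text{\rm(c)}\ \ N(B_q)\ge\tfrac45\,\zeta .
\]
\end{lemma}

\begin{proof}
(a) As $\rho_i\le1$, equation~\eqref{eq:balance} gives $(\alpha+\beta)r_i\le\zeta\sqrt{\rho_i}$. Squaring and summing yields $(\alpha+\beta)\|r\|_2\le\zeta$, that is, $(\alpha+\beta)\|A\|_2\le\eta\zeta$. Since $\sigma(A)=R(A)=\|A\|_2$,
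\[
F\Bigl(\frac{A}{\eta\zeta}\Bigr)\le\Bigl(\frac{\alpha}{\alpha+\beta}\Bigr)^2+\frac{\beta}{\alpha+\beta}\le1 .
\]

(b) Each of the two terms in~\eqref{eq:balance} is at most $\zeta$, so
\[
\beta\,\frac{|A_{ij}|}{p_{ij}}=\frac{\beta r_i}{\rho_i}\le\zeta
\qquad\text{and}\qquad
\alpha^2\,\frac{A_{ij}^2}{p_{ij}}=\frac{\alpha^2r_i^2}{\rho_i}\cdot\frac{|A_{ij}|}{r_i}\le\zeta^2\,\frac{|A_{ij}|}{r_i}.
\]
The numbers $|A_{ij}|/r_i$ sum to $1$ along each row, and to at most $c_j/\min_ir_i\le1$ along column $j$. By~\eqref{eq:single}, both $\beta R(B_p)$ and $\alpha\sigma(B_p)$ are at most $\zeta$. Hence $F(B_p/(\varphi\zeta))\le\varphi^{-2}+\varphi^{-1}=1$.

(c) Both $q$ and $\rho$ have total mass $1$, so some row $i$ has $\sum_jq_{ij}\le\rho_i$. Write $\sigma=\sigma(B_q)$ and $R=R(B_q)$. In that row, Cauchy--Schwarz and~\eqref{eq:single} give
\[
r_i^2\le\Bigl(\sum_j\frac{A_{ij}^2}{q_{ij}}\Bigr)\Bigl(\sum_jq_{ij}\Bigr)\le\sigma^2\rho_i
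\qquad\text{and}\qquad
r_i\le\sum_jR\,q_{ij}\le R\rho_i .
\]
Substituting in~\eqref{eq:balance}, we find $\zeta\le\alpha\sigma+\beta R$. Since $x\le\frac14+x^2$ for all real $x$, every $t>0$ with $F(B_q/t)\le1$ satisfies
\[
\frac\zeta t\le\frac{\alpha\sigma}{t}+\frac{\beta R}{t}\le\frac14+F(B_q/t)\le\frac54 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the two lemmas,
\begin{align*}
\eps_1(p)=N(B_p-A)&\le N(B_p)+N(A)\le(\varphi+\eta)\,\zeta,\\
\eps_1(q)=N(B_q-A)&\ge N(B_q)-N(A)\ge(\tfrac45-\eta)\,\zeta .
\end{align*}
This proves~\eqref{eq:ratio}. A data matrix has $\eta<1/7$, and $(\varphi+\frac17)/(\frac45-\frac17)<2.7<3$.
\end{proof}

The main theorem is now proved. For the sample bound it remains to estimate $\zeta$.

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Multiply~\eqref{eq:balance} by $\rho_i$, sum over $i$ and apply Cauchy--Schwarz:
\[
\zeta=\alpha\sum_ir_i\sqrt{\rho_i}+\beta\|A\|_1\le\alpha\|r\|_2+\beta\|A\|_1\le\Bigl(\frac18+\frac19\Bigr)\eps\|A\|_2\le\frac{\eps\|A\|_2}{4},
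\]
where the second inequality uses the assumption on $s$. We showed above that $\eps_1(p)<2\zeta$, so $t=2\zeta$ satisfies $st^2\ge L(\sigma^2+Rt/3)$, where $\sigma,R$ are the parameters of $B_p-A$. It follows that $s(2t)^2/2\ge L(\sigma^2+2Rt/3)$. Theorem~\ref{thm:MB} then gives $\Pr[\|A-B\|_2\ge4\zeta]\le\delta$.
\end{proof}

\section{A Tight Example}\label{sec:tight}

We exhibit data matrices, budgets and competitors $q$ for which $\eta\to0$ and $\eps_1(p)/\eps_1(q)\to5\varphi/4$. Thus the short proof loses nothing in the limit, and the factor $3$ cannot be replaced by $2$.

Fix $\delta$ and let the integer $k$ tend to infinity. Let $A$ be a $0$-$1$ matrix with exactly one $1$ in each column. It has one \emph{light} row with $r_i=1$, one \emph{heavy} row with $r_i=k^2$, and $k^4$ \emph{ordinary} rows with $r_i=k$. The rows are orthogonal, so $\|A\|_2=k$ and $\eta\le k^{-2}$. Since $m=k^4+2$ and $\|A\|_1\ge k^5$, this is a data matrix for $k\ge3$. Take $s=\lceil4k^4L/81\rceil$, so that $\alpha\sim9/(2k^2)$ and $\beta\sim27/(4k^4)$.

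\medskip\noindent{\bf The competitor.}
Put $W=k^4+k^2+1$. Let $q$ give probability $1/(kW)$ to each $1$ in an ordinary row and $1/W$ to every other $1$. By~\eqref{eq:single},
\[
\alpha\sigma(B_q)=\alpha k\sqrt W\sim 9k/2,\qquad \beta R(B_q)=\beta kW\sim27k/4 .
\]
As $(1/2)^2+3/4=1$, definition~\eqref{eq:N} gives $N(B_q)\sim9k$. Some ordinary row has $\rho_i\le k^{-4}$, so~\eqref{eq:balance} gives $\zeta\ge\alpha k^3+\beta k^5\sim45k/4$. Together with Lemma~\ref{lem:three}(c), this shows that $\zeta\sim45k/4$ and $N(B_q)\sim\frac45\zeta$.

\medskip\noindent{\bf The distribution $p$.}
Call the two terms of~\eqref{eq:balance} $x_i$ and $y_i$, so that $x_i+y_i=\zeta$. By~\eqref{eq:single} and the proof of Lemma~\ref{lem:three}(b), every row satisfies $x_i\le\alpha\sigma(B_p)\le\zeta$ and $y_i\le\beta R(B_p)\le\zeta$. Moreover, $\alpha^2=3\beta$ implies $x_i^2=3r_iy_i$. In the light row $x_i\le\sqrt{3\zeta}=o(\zeta)$, whence $\beta R(B_p)\sim\zeta$. In the heavy row $y_i\le\zeta^2/(3k^2)=o(\zeta)$, whence $\alpha\sigma(B_p)\sim\zeta$. Therefore $N(B_p)\sim\varphi\zeta$.

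\medskip
Subtracting $A$ changes each of the two norms by at most $\eta\zeta=o(\zeta)$. Hence $\eps_1(p)/\eps_1(q)\to5\varphi/4$, as claimed.

\end{document}
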